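# When are even time zones optimal for distributed speed scaling?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A cloud can cut its energy bill by moving load to wherever electricity is currently cheap. Stanojevic and Shorten measured this effect with identical clusters, a constant demand and one price curve repeated in local time, and they spaced the clusters evenly over the time zones. We ask whether that is the best placement when the price has a period of one day and the load is split optimally at every instant. For a smooth, strictly convex power curve $f$ with unbounded derivative, we prove that even spacing is optimal for all fleet sizes, all demands and all prices that are concave between daily minima if and only if $1/f'$ is convex. It then minimizes the daily bill, the peak cost and the mean of every increasing convex function of the cost. The proof rests on a comparison theorem for sums of translates on the circle, which for continuous kernels strengthens the polarization theorem of Hardin, Kendall and Saff. We also treat divisible clusters with sleep states, a top speed and per-processor power $\gamma+(1-\gamma)s^\alpha$. For these, even spacing minimizes the bill under all single-peaked prices exactly when $\gamma\ge1-1/\alpha$. Below this threshold, a regular pentagon plus a regular heptagon can beat twelve evenly spaced clusters. Finally, we bound the loss of even spacing for any capped convex power curve, any price with at most $K$ daily peaks, and demands at least $K$ clusters away from empty and full load.**

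## I. Introduction

Electricity prices rise and fall with the local hour, so a provider with clusters at several longitudes sees several prices at once. With dynamic speed scaling, the power drawn by a cluster is a convex function of its load, and the cheapest split of the demand solves a convex program. Stanojevic and Shorten [1] gave decentralized algorithms for this program. They estimated the resulting savings on twelve identical clusters placed two hours apart.

Their algorithms optimize the loads and take the locations as given. In this paper we optimize the locations.

Symmetry suggests that even spacing is best, but it does not prove it. The clusters interact through the shared demand, and an evenly spaced fleet of $N$ clusters cancels none of the $N$-th harmonic of the price. We show that the answer depends on the hardware, and we identify the condition that decides it.

### A. Problem formulation

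Time is measured in days and lives on the circle $\mathbb T=\mathbb R/\mathbb Z$. Unmarked integrals are over $\mathbb T$, and $|\cdot|$ denotes Lebesgue measure. The price at local time $u$ is $\nu(u)$, a measurable function bounded between positive constants.

A *placement* is a vector $\tau\in\mathbb T^N$, where cluster $i$ has local time $t-\tau_i$ at time $t$. Repeated entries are allowed. The *even placement* $\mathbf e$ has $\tau_i=i/N$.

Each cluster has capacity $P\in(0,\infty]$ and draws power $f(s)=\int_0^s f'(x)\,dx$ at load $s$. The function $f'$ is nonnegative, nondecreasing and finite on $(0,P)$. We set $f'=\infty$ beyond $P$, and if $P=\infty$ we require $f'\to\infty$. For a constant demand $D\in(0,NP)$, the optimal cost at time $t$ and the *daily bill* are

$$V_\tau(t)=\min_{D_i\ge0,\ \sum_i D_i=D}\ \sum_{i=1}^N\nu(t-\tau_i)f(D_i),\qquad C_\tau(D)=\int V_\tau(t)\,dt. \tag{1}$$

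The minimization in (1) is problem (2) of [1]. Our question is when $C_{\mathbf e}(D)\le C_\tau(D)$ holds for all $\tau$.

We call $f$ *regular* if $f'$ is continuous on $[0,P)$, $f$ is $C^3$ with $f''>0$ on $(0,P)$, and $f'(s)\to\infty$ as $s\uparrow P$. We use three classes of prices:

- $\nu$ is *dome-shaped* if it is continuous on $\mathbb T$ and concave on $[0,1]$. An example is $1+3|\sin\pi u|$.
- $\nu$ is *spike-shaped* if $1/\nu$ is dome-shaped.
- $\nu$ has *at most $K$ peaks* if every set $\{\nu<r\}$ and $\{\nu\le r\}$ is a union of at most $K$ arcs. For $K=1$ we say that $\nu$ is *single-peaked*.

Dome-shaped and spike-shaped prices are single-peaked.

*Comment 1:* The origin of local time is arbitrary, so the day $[0,1]$ may start at any hour. As in [1], we ignore bandwidth and latency.

### B. Our contributions

The main results are the following.

- For regular $f$, even spacing is optimal under all dome-shaped prices if and only if $1/f'$ is convex. It is then optimal for every increasing convex mean of the cost (Theorem 2). If also $f'(0)=0$, it minimizes the bill under all spike-shaped prices if and only if $f'$ is convex (Theorem 3).
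- For any $N$ points on the circle, we construct a nested family of sets on which their sum of translates is compared with that of evenly spaced points. One family serves all continuous convex kernels (Theorem 1).
- For the cluster model of [1], with a divisible number of active processors, we find the exact threshold on the idle power above which even spacing minimizes the bill under all single-peaked prices (Theorem 4).
- For unit capacity, at most $K$ peaks and $K\le D\le N-K$, even spacing costs no more than any placement costs on average when its demand is uniform on $[D-K,D+K]$ (Theorem 5).

### C. Related work

Price-aware routing among given sites is studied in [1], [2], [3]. Site selection has been treated by numerical optimization over candidate locations [4]. We are not aware of an earlier optimality theorem for the placement problem (1).

The closest mathematical results concern sums $\sum_i w(t-\tau_i)$ with $w$ convex over a period. Hardin, Kendall and Saff [5] proved, for symmetric kernels, the conjecture of Ambrus, Ball and Erdélyi [6] that even spacing maximizes the minimum of such a sum. Farkas, Nagy and Révész [7] removed the symmetry assumption. These theorems allow unbounded kernels and control the extreme value of one sum. A daily bill depends on the whole distribution of a continuum of such sums.

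Comparisons of integral means are known for special kernels. Examples are the logarithmic kernel, through polynomial inequalities [8], and the spline kernels of optimal quadrature, where the weights may vary as well [9]. Theorem 1 keeps the weights equal and assumes only that the kernel is continuous and convex.

Our proofs use several classical tools. These are least-squares isotonic regression [10], the majorization inequality [11], and Jensen's inequality applied to the distances between $r$-th neighbors, a device going back to Fejes Tóth [12]. The counting step in Theorem 5 is the one behind Koksma's inequality [13].

## II. The cost at a single instant

We first remove the minimization from (1). For $y\ge0$ define

$$s_y(u)=\big|\{x>0:\ \nu(u)f'(x)\le y\}\big|,\qquad S^\tau_y(t)=\sum_{i=1}^N s_y(t-\tau_i).$$

Thus $s_y(u)$ is the load that a cluster at local time $u$ can serve at marginal cost at most $y$. It is finite, nondecreasing and right-continuous in $y$, and it is a nonincreasing function of $\nu(u)$. The next lemma is the usual water-filling rule in integral form.

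*Lemma 1:* For every placement and every $t$,

$$V_\tau(t)=\int_0^\infty\big(D-S_y^\tau(t)\big)^+dy. \tag{2}$$

*Proof:* Put $u_i=t-\tau_i$. Fubini's theorem gives $\nu(u)f(s)=\int_0^\infty(s-s_y(u))^+dy$. An allocation therefore costs $\int_0^\infty\sum_i(D_i-s_y(u_i))^+dy$, which is at least the right side of (2).

Let $\lambda=\inf\{y\ge 0:S^\tau_y(t)\ge D\}$, which is finite because $D<NP$. Choose $D_i\in[s_{\lambda-}(u_i),s_\lambda(u_i)]$ with sum $D$, where $s_{0-}=0$. The numbers $D_i-s_y(u_i)$ are all nonnegative for $y<\lambda$ and all nonpositive for $y\ge\lambda$. This allocation attains the bound. ■

The mean $m_y=\int S_y^\tau=N\int s_y$ does not depend on $\tau$. Define

$$W(D)=\int_0^\infty(D-m_y)^+dy.$$

One can think of $W$ as the bill of a fleet whose capacity is spread continuously around the globe.

*Lemma 2:* Every placement satisfies $C_\tau(D)\ge W(D)$. Equality holds if $S^\tau_\lambda\equiv D$ for some $\lambda$. The inequality is strict if, for all $y$ in some open interval, $D-S_y^\tau$ takes each sign on a set of positive measure.

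*Proof:* We have $\int(D-S_y^\tau)^+\ge(D-m_y)^+$, and this is strict exactly when $D-S_y^\tau$ takes each sign on a set of positive measure. If $S^\tau_\lambda\equiv D$, monotonicity in $y$ rules that out for every $y$. Now integrate over $y$ and use (2). ■

## III. Placement under regular power curves

### A. Comparing sums of translates

A *convex kernel* is a continuous function $w$ on $\mathbb T$ that is convex on $[0,1]$. A *concave kernel* is the negative of a convex kernel. Write $F_\tau(t)=\sum_{i=1}^Nw(t-\tau_i)$. For $x,z\ge0$ with $x+z\le1/N$, let

$$R_{\mathbf e}(x,z)=\bigcup_{i=1}^N\Big[\frac iN-x,\ \frac iN+z\Big].$$

*Theorem 1:* For every placement $\tau$ there are closed sets $R_\tau(x,z)\subset\mathbb T$ with the following properties.

1. $|R_\tau(x,z)|=N(x+z)$.
2. $R_\tau(x,z)\subset R_\tau(x',z')$ whenever $x\le x'$ and $z\le z'$.
3. For every convex kernel $w$,

$$\int_{R_\tau(x,z)}F_\tau\ \ge\ \int_{R_{\mathbf e}(x,z)}F_{\mathbf e}. \tag{3}$$

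Inequality (3) is strict if $w$ is strictly convex on $[0,1]$, $0<x+z<1/N$, and $\tau$ is not evenly spaced.

*Proof:* See Appendix. ■

To build $R_\tau$, we attach a rod of length $x+z$ to each point and push overlapping rods apart, keeping the center of mass of each touching group fixed.

*Corollary 1:* Let $w$ be a convex or concave kernel. For every $\tau$, and every continuous convex $\Phi$ on an interval containing the ranges of $F_\tau$ and $F_{\mathbf e}$,

$$\int\Phi(F_{\mathbf e})\le\int\Phi(F_\tau). \tag{4}$$

If $w$ is strictly convex or strictly concave on $[0,1]$ and $\Phi$ is $C^2$ with $\Phi''>0$, then equality holds only for evenly spaced $\tau$.

*Proof:* After a change of sign we may assume that $w$ is convex. Then $F_{\mathbf e}$ has period $1/N$ and is convex on $[0,1/N]$. So for each $c$, the set $\{F_{\mathbf e}>c\}$ equals some $R_{\mathbf e}(x,z)$ up to a null set. Theorem 1 gives

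$$\int(F_\tau-c)^+\ge\int_{R_\tau(x,z)}(F_\tau-c)\ge\int_{R_{\mathbf e}(x,z)}(F_{\mathbf e}-c)=\int(F_{\mathbf e}-c)^+.$$

Also $\int F_\tau=\int F_{\mathbf e}$. On a compact interval, $\Phi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-c)^+$. This proves (4).

If $w$ is strictly convex, then $F_{\mathbf e}$ is not constant. For uneven $\tau$, the displayed inequality is then strict whenever $\min F_{\mathbf e}<c<\max F_{\mathbf e}$. Integrating it against $\Phi''(c)\,dc$ proves the last claim. ■

*Comment 2:* Taking $\Phi(v)=(\min F_{\mathbf e}-v)^+$ gives $\min F_\tau\le\min F_{\mathbf e}$ after a limit: apply (4) with $\min F_{\mathbf e}+\delta$ in place of $\min F_{\mathbf e}$ and let $\delta\downarrow0$. For continuous kernels this is the optimality statement of [5], [7].

### B. Dome-shaped prices

The following is our main result.

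*Theorem 2:* For a regular power curve $f$, the following are equivalent.

(a) $1/f'$ is convex on $(0,P)$.

(b) For every $N$, every $D\in(0,NP)$, every dome-shaped price, every placement $\tau$ and every nondecreasing convex $\Psi:\mathbb R\to\mathbb R$,

$$\int\Psi(V_{\mathbf e})\le\int\Psi(V_\tau).$$

(c) For some even $N\ge4$, the even placement minimizes the daily bill for every $D\in(0,NP)$ and every dome-shaped price.

*Proof:* Clearly (b) implies (c). Write $\varphi=1/f'$.

*(a) implies (b).* The function $\varphi$ decreases from $\varphi(0+)\in(0,\infty]$ to $0$. Let $G$ be its inverse, extended by zero on $[\varphi(0+),\infty)$ if $\varphi(0+)$ is finite. Then $G$ is continuous, nonincreasing and convex. Since $\nu$ is concave, $s_y=G(\nu/y)$ is a convex kernel for every $y>0$.

Put $B_\tau(x,z)=\mathbb T\setminus R_\tau(x,z)$, and define $B_{\mathbf e}$ likewise. Since $\int S_y^\tau=\int S_y^{\mathbf e}$, Theorem 1 gives

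$$\int_{B_\tau(x,z)}(D-S_y^\tau)\ \ge\ \int_{B_{\mathbf e}(x,z)}(D-S_y^{\mathbf e}) \tag{5}$$

for all admissible $x,z$ and all $y>0$.

Fix a real $c$, and consider the $1/N$-periodic sets

$$A=\{V_{\mathbf e}>c\},\qquad A_y=\{S_y^{\mathbf e}<D\}.$$

On $[0,1/N]$ the function $V_{\mathbf e}$ is concave, because by (1) it is a minimum of concave functions. On the same interval $S_y^{\mathbf e}$ is convex. Hence both $A$ and $A\cap A_y$ meet $[0,1/N]$ in intervals. Up to null sets we can therefore write

$$A=B_{\mathbf e}(x,z),\qquad A\cap A_y=B_{\mathbf e}(x_y,z_y),\qquad x_y\ge x,\quad z_y\ge z.$$

An empty set corresponds to parameters with sum $1/N$. By the nesting in Theorem 1, $B_\tau(x_y,z_y)\subset B_\tau(x,z)$. Using (5),

$$\int_{B_\tau(x,z)}(D-S_y^\tau)^+\ge\int_{B_\tau(x_y,z_y)}(D-S_y^\tau)\ge\int_{A\cap A_y}(D-S_y^{\mathbf e})=\int_A(D-S_y^{\mathbf e})^+.$$

Integrating the two outer terms over $y$ and applying Lemma 1 gives $\int_{B_\tau(x,z)}V_\tau\ge\int_AV_{\mathbf e}$. The two sets have the same measure, so

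$$\int(V_\tau-c)^+\ge\int_{B_\tau(x,z)}(V_\tau-c)\ge\int_A(V_{\mathbf e}-c)=\int(V_{\mathbf e}-c)^+. \tag{6}$$

The costs are bounded. On a compact interval, $\Psi$ is a uniform limit of constants plus nonnegative combinations of the functions $(\cdot-c)^+$. This proves (b).

*(c) implies (a).* Suppose that $\varphi''(s_0)<0$ for some $s_0\in(0,P)$, and let $N\ge4$ be even. We construct a dome-shaped price for which $\mathbf e$ is not optimal.

Let $\Lambda(u)=|u-\frac12|-\frac14$ on $[0,1]$, extended periodically, so that $\Lambda(u)+\Lambda(u+\frac12)=0$. Choose $\varepsilon>0$ with $\varphi''<0$ on $[s_0-\varepsilon,s_0+\varepsilon]\subset(0,P)$. For small $\delta>0$ put

$$g(u)=s_0+\varepsilon\Lambda(u)+\delta\cos(2\pi Nu),\qquad \nu=\varphi(g),\qquad D=Ns_0. \tag{7}$$

On $(0,\frac12)$ and on $(\frac12,1)$,

$$\nu''=\varphi''(g)\,g'^2+\varphi'(g)\,g''=\varepsilon^2\varphi''(g)+O(\delta),$$

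which is negative once $\delta$ is small. At $u=\frac12$ the derivative $g'$ jumps up, and $\varphi'<0$, so $\nu'$ jumps down. Thus $\nu$ is dome-shaped. Moreover $\nu f'(g)=1$, which means that $s_1=g$.

Let $\tau$ consist of the antipodal pairs

$$\frac{2j}{N^2},\qquad \frac{2j}{N^2}+\frac12,\qquad j=0,\dots,\frac N2-1.$$

The translates of $\Lambda$ cancel within each pair. The translates of the cosine also sum to zero, because the $(N/2)$-th roots of unity do. Hence $S_1^\tau\equiv D$, and Lemma 2 gives $C_\tau(D)=W(D)$.

For the even placement, $S_1^{\mathbf e}(t)=D+N\delta\cos(2\pi Nt)$. Since $s_y(u)$ is jointly continuous, $D-S_y^{\mathbf e}$ takes both signs for all $y$ near $1$. Lemma 2 gives $C_{\mathbf e}(D)>W(D)$, so (c) fails. ■

Taking $c=\max V_\tau$ in (6) shows that under (a), even spacing also minimizes the peak cost.

*Comment 3:* Condition (a) holds for $s^\alpha$ with any $\alpha>1$, for $\exp(s)-1$, for $s/(1-s)$ and for $s+s^2$. It fails for $s+s^3$. So adding a linear term to the cubic law is enough to destroy the guarantee.

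### C. Spike-shaped prices and power laws

*Theorem 3:* Let $f$ be regular with $f'(0)=0$. If $f'$ is convex, then $\mathbf e$ minimizes the daily bill for every $N$, every $D\in(0,NP)$ and every spike-shaped price. If $f'$ is not convex, then for every even $N\ge4$ this fails for some demand and some spike-shaped price.

*Proof:* If $f'$ is convex, its inverse is increasing and concave on $[0,\infty)$. So $s_y=(f')^{-1}(y/\nu)$ is a concave kernel. Apply Corollary 1 with $\Phi(v)=(D-v)^+$, integrate over $y$, and use Lemma 1.

Conversely, suppose $f'''(s_0)<0$. Choose $\varepsilon$ with $f'''<0$ on $[s_0-\varepsilon,s_0+\varepsilon]\subset(0,P)$, and use (7) with $-\Lambda$ in place of $\Lambda$. On each half of the day, $1/\nu=f'(g)$ has second derivative $\varepsilon^2f'''(g)+O(\delta)<0$. Its derivative jumps down at $\frac12$. So $\nu$ is spike-shaped and $s_1=g$. The placement in the previous proof again gives $C_\tau(D)=W(D)<C_{\mathbf e}(D)$. ■

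For a power law we can allow more prices and also obtain uniqueness.

*Corollary 2:* Let $f(s)=s^\alpha$ with $\alpha>1$ and $P=\infty$, and suppose that $\omega=\nu^{-1/(\alpha-1)}$ is a convex or concave kernel. Then $\mathbf e$ minimizes $\int\Psi(V_\tau)$ for every nondecreasing convex $\Psi$. If $\omega$ is strictly convex or strictly concave on $[0,1]$, only evenly spaced placements minimize the daily bill.

*Proof:* Equating marginal costs makes $D_i$ proportional to $\omega(t-\tau_i)$. Hence

$$V_\tau(t)=D^\alpha\Big(\sum_i\omega(t-\tau_i)\Big)^{1-\alpha}. \tag{8}$$

Apply Corollary 1 to $\Phi(v)=\Psi(D^\alpha v^{1-\alpha})$. For uniqueness, take $\Psi$ to be the identity. ■

*Comment 4:* No regular $f$ makes even spacing optimal under all single-peaked prices. In (7), replace $\Lambda$ by $\cos2\pi u$, and take $\varepsilon$ small and $0<\delta<\varepsilon/N^2$. Since $|\sin N\theta|\le N|\sin\theta|$, the function $g$ is monotone on each half of the day. So $\nu$ is single-peaked, and the same placement beats $\mathbf e$.

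## IV. Placement with sleep states and a top speed

In [1], a processor is either off or runs at a speed $s\le1$ with power $\gamma+(1-\gamma)s^\alpha$, where $0<\gamma<1<\alpha$. We normalize the capacity of a cluster to $P=1$ and treat the fraction of active processors as a real number. Optimizing this fraction as in [1, Section II], subject to the speed limit, gives

$$f(s)=\begin{cases}\dfrac s\sigma\big(\gamma+(1-\gamma)\sigma^\alpha\big),&0\le s\le\sigma,\\[2mm] \gamma+(1-\gamma)s^\alpha,&\sigma\le s\le1,\end{cases}\qquad \sigma=\min\Big\{1,\Big(\frac{\gamma}{(1-\gamma)(\alpha-1)}\Big)^{1/\alpha}\Big\}. \tag{9}$$

This curve is convex but not regular. It is linear on $[0,1]$ exactly when $\gamma\ge1-1/\alpha$.

### A. The threshold

*Theorem 4:* Let $f$ be given by (9).

(a) If $\gamma\ge1-1/\alpha$, then $\mathbf e$ minimizes the daily bill for every $N$, every $D\in(0,N)$ and every single-peaked price.

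(b) If $\gamma<1-1/\alpha$ and $N=12$, there are a dome-shaped price and a demand for which a regular pentagon together with a regular heptagon has a strictly smaller bill than $\mathbf e$.

*Proof:* (a) Here $s_y$ is the indicator of an arc. So $S_y^\tau$ is integer-valued, and $S_y^{\mathbf e}$ takes values in $\{j,j+1\}$ for some integer $j$. Let $\psi$ be the affine function that agrees with $v\mapsto(D-v)^+$ at $j$ and $j+1$. By convexity, $(D-n)^+\ge\psi(n)$ for every integer $n$. Therefore

$$\int(D-S_y^\tau)^+\ge\psi(m_y)=\int(D-S_y^{\mathbf e})^+,$$

and Lemma 1 gives the claim.

(b) Let $h(u)=\min\{\frac17,\ \frac6{35}-|u-\frac12|\}$ on $[0,1]$. Its positive part $h^+$ is the convolution of the indicators of two arcs, of lengths $\frac15$ and $\frac17$. The translates of $h^+$ therefore sum to $\frac17$ over a regular pentagon and to $\frac15$ over a regular heptagon. If $\tau$ is the union of the two, then

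$$H_\tau(t):=\sum_{i=1}^{12}h^+(t-\tau_i)\equiv\frac{12}{35}.$$

The twelfth Fourier coefficient of $h^+$ has modulus $|\sin\frac{12\pi}5\sin\frac{12\pi}7|/(12\pi)^2\ne0$. So $H_{\mathbf e}$ is not constant.

We have $\sigma<1$. Let $\kappa=f'(1)/f''(1)$, with derivatives taken from the left. For small $\varepsilon>0$ set

$$\nu=1+\varepsilon h,\qquad D=12-\tfrac{12}{35}\varepsilon\kappa.$$

This price is dome-shaped. The allocations of finite cost are $D_i=1-\varepsilon\kappa d_i$ with $d_i\ge0$ and $\sum_i d_i=\frac{12}{35}$, and all of them have $D_i>\sigma$. For any placement, write $h_i$ and $\nu_i$ for the values at the local time of cluster $i$. Taylor's formula gives, uniformly,

$$\sum_i\nu_if(D_i)=f(1)\sum_i\nu_i-\tfrac{12}{35}\varepsilon\kappa f'(1)+\varepsilon^2\kappa f'(1)\sum_i\big(\tfrac12d_i^2-h_id_i\big)+O(\varepsilon^3).$$

The daily averages of the first two terms do not depend on the placement. For $d_i\ge0$,

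$$\tfrac12d_i^2-h_id_i\ge\tfrac12(d_i-h_i^+)^2-\tfrac12(h_i^+)^2,$$

with equality at $d_i=h_i^+$. The daily average of $\sum_i(h_i^+)^2$ does not depend on the placement either.

Under $\tau$, the choice $d_i=h_i^+$ is feasible at all times. Under $\mathbf e$, the Cauchy–Schwarz inequality gives $\sum_i(d_i-h_i^+)^2\ge\frac1{12}(H_{\mathbf e}-\frac{12}{35})^2$. Thus

$$C_{\mathbf e}(D)-C_\tau(D)\ge\frac{\varepsilon^2\kappa f'(1)}{24}\int\Big(H_{\mathbf e}-\frac{12}{35}\Big)^2-O(\varepsilon^3),$$

which is positive for small $\varepsilon$. ■

*Comment 5:* Corollary 2 still applies to the bill when no processor sleeps and the speed limit does not bind. Let $\rho=\max\omega/\min\omega$ and suppose $\sigma\rho\le D/N\le1/\rho$. Under every placement, the loads proportional to $\omega$ then lie in $[\sigma,1]$ and are optimal. The cost is $1-\gamma$ times (8), plus a term $\gamma\sum_i\nu_i$ whose daily average is fixed. So $\mathbf e$ minimizes the bill if $\omega$ is a convex or concave kernel.

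### B. How much can even spacing lose?

The next bound requires neither a smooth power curve nor a continuous price. In particular, it covers tariffs that change in steps.

*Theorem 5:* Let $f$ be any power curve of Section I-A with $P=1$. Let $\nu$ have at most $K\ge1$ peaks, and let $K\le D\le N-K$. Then for every placement $\tau$,

$$W(D)\le C_{\mathbf e}(D)\le\frac1{2K}\int_{D-K}^{D+K}W(v)\,dv\le\frac1{2K}\int_{D-K}^{D+K}C_\tau(v)\,dv. \tag{10}$$

*Proof:* The outer inequalities follow from Lemma 2. For the middle one, fix $y$ and write $s_y=\int_0^1\mathbf 1\{s_y>r\}\,dr$. Each set $\{s_y>r\}$ is a disjoint union of at most $K$ arcs. As $t$ varies, the number of points $t-i/N$ in one arc varies by at most one. Hence any two values of $X=S_y^{\mathbf e}$ differ by at most $K$.

Let $a=|\{X<D\}|$. If $0<a<1$, let $X_-$ and $X_+$ be the averages of $X$ on $\{X<D\}$ and on its complement. Then $m_y-X_-=(1-a)(X_+-X_-)\le(1-a)K$, so

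$$\int(D-X)^+\le a(D-m_y)+Ka(1-a).$$

This also holds for $a=0$ and $a=1$. The right side equals

$$\frac1{2K}\int_{D+K-2Ka}^{D+K}(v-m_y)\,dv,$$

which is at most $\frac1{2K}\int_{D-K}^{D+K}(v-m_y)^+dv$. Integrating over $y$ completes the proof. ■

*Comment 6:* We have $W(D)=NW_1(\mu)$, where $\mu=D/N$ and $W_1$ does not depend on $N$. Suppose $W_1'$ is $L$-Lipschitz on $[\mu-K/N,\mu+K/N]$ and $W_1(\mu)>0$. Then (10) gives

$$\frac{C_{\mathbf e}(D)}{\inf_\tau C_\tau(D)}\le1+\frac{LK^2}{6\,W_1(\mu)\,N^2}.$$

*Comment 7:* The middle inequality in (10) can be an equality. Take $K=1$, $f(s)=s$ on $[0,1]$, and a half-integer demand $D\in[1,N-1]$. Let the price be $1$ on an arc of length $D/N$ and $2$ elsewhere. Both sides then equal $D+\frac14$.

## V. Evaluation

A closed-form example shows the size of the effect. Take $N=12$, $f(s)=s^3$ and

$$\nu(u)=\big(1+4(u-\tfrac12)^2\big)^{-2},\qquad 0\le u\le1.$$

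The highest price is four times the lowest. Here $\omega=\frac43+4B_2$, where $B_2(u)=u^2-u+\frac16$. By Corollary 2, even spacing is the unique optimum up to rotation and relabeling.

Now divide the clusters equally among $n$ evenly spaced sites. The identity $\sum_{r=0}^{n-1}B_2(t+r/n)=B_2(nt)/n$ and formula (8) give

$$\frac{C_\tau(D)}{W(D)}=\int_0^1\Big(1+\frac{3B_2(v)}{n^2}\Big)^{-2}dv.$$

| Number of sites $n$ | 1 | 2 | 3 | 12 |
|---|---|---|---|---|
| $C_\tau/W$ (rounded) | 1.1426 | 1.0090 | 1.0018 | 1.0000 |

The single-site bill equals the bill of price-oblivious $1/N$ balancing under any placement. The best placement therefore saves about $12.5\%$ over that baseline, and two antipodal sites already obtain most of the saving.

## VI. Conclusions

Whether clusters should be spaced evenly over the time zones depends on their power curve. For regular curves and dome-shaped prices, the deciding condition is convexity of $1/f'$. For the sleep-state model of [1] and single-peaked prices, it is $\gamma\ge1-1/\alpha$. Theorem 5 limits the loss of even spacing for capped clusters when the price has few peaks.

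We have not determined the best placement for a general price. All our results assume identical clusters and a constant demand, and it would be useful to know what remains true when the demand has a daily cycle of its own.

## Appendix

### Appendix A: Proof of Theorem 1

Put $\ell=x+z$. If $\ell=1/N$, take $R_\tau=\mathbb T$, for which all claims are immediate. From now on $\ell<1/N$. Lift the placement to a nondecreasing real sequence with $\tau_{i+N}=\tau_i+1$.

**Step 1.** *Construction.* Let $b$ minimize $\frac12\sum_{i=1}^N(b_i-\tau_i)^2$ over real sequences satisfying

$$b_{i+N}=b_i+1,\qquad b_{i+1}-b_i\ge\ell.$$

This is a feasible, strictly convex quadratic program in $N$ variables with linear constraints. By the Karush–Kuhn–Tucker conditions, there is an $N$-periodic sequence $\pi_i\ge0$ with $b_i-\tau_i=\pi_{i-1}-\pi_i$, and with $\pi_i=0$ whenever $b_{i+1}-b_i>\ell$. In particular,

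$$\sum_{k=i}^j(b_k-\tau_k)=\pi_{i-1}-\pi_j. \tag{11}$$

Define

$$R=R_\tau(x,z)=\bigcup_i\,[b_i-x,\ b_i+z].$$

These intervals have disjoint interiors, which proves property 1.

A *block* is a maximal run of indices $p,\dots,q$ in which consecutive gaps of $b$ equal $\ell$. Since $N\ell<1$, each block has at most $N$ elements. For a block we have $\pi_{p-1}=\pi_q=0$, and $[b_p-x,b_q+z]$ is a component of $R$.

**Step 2.** *Nesting.* We describe $R$ without reference to $b$. Let $\bar\tau_{ij}$ and $\bar b_{ij}$ be the averages over the indices $i,\dots,j$, and put

$$L_j=z+\sup_{i\le j}\Big(\bar\tau_{ij}+\frac{j-i}2\,\ell\Big),\qquad U_j=-x+\inf_{k\ge j+1}\Big(\bar\tau_{j+1,k}-\frac{k-j-1}2\,\ell\Big).$$

Suppose first that $j$ ends a block, so that $\pi_j=0$. By (11), for every $i\le j$,

$$\bar\tau_{ij}\le\bar b_{ij}\le b_j-\frac{j-i}2\,\ell,$$

with equality when $i$ starts that block. Hence $L_j=b_j+z$. Similarly, for every $k\ge j+1$,

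$$\bar\tau_{j+1,k}\ge\bar b_{j+1,k}\ge b_{j+1}+\frac{k-j-1}2\,\ell,$$

with equality when $k$ ends the next block. Hence $U_j=b_{j+1}-x$.

Suppose instead that $j$ and $j+1$ lie in one block $p,\dots,q$. Then (11) gives $\bar\tau_{pj}\ge\bar b_{pj}$ and $\bar\tau_{j+1,q}\le\bar b_{j+1,q}$. Therefore

$$L_j\ge b_j+z=b_{j+1}-x\ge U_j.$$

The two cases show that the complement of $R$ is $\bigcup_j\{t:L_j<t<U_j\}$. As $x$ and $z$ increase, each $L_j$ is nondecreasing and each $U_j$ is nonincreasing. This proves property 2.

**Step 3.** *Replacing $\tau$ by $b$.* Let $w$ be a convex kernel, and define

$$Q(v)=\int_Rw(t-v)\,dt=\int w-\int_{\mathbb T\setminus R}w(t-v)\,dt.$$

Take a block $p,\dots,q$, with component $[c,d]=[b_p-x,b_q+z]$. Represent the points of $\mathbb T\setminus R$ by numbers $t\in(d,c+1)$. For $v\in[c,d]$ we then have $t-v\in(0,1)$, so $w(t-v)$ is convex in $v$. It follows that $Q$ is concave on $[c,d]$.

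By (11), $\sum_{k=p}^jb_k\le\sum_{k=p}^j\tau_k$ for $p\le j\le q$, with equality at $j=q$. Both sequences are nondecreasing, so $(b_p,\dots,b_q)$ majorizes $(\tau_p,\dots,\tau_q)$. In particular $b_p\le\tau_p\le\tau_q\le b_q$, so all these numbers lie in $[c,d]$.

The majorization inequality [11] states that if one vector majorizes another, a concave function has no larger sum on the first than on the second. Applying it to $Q$ and adding over the blocks of one period gives

$$\int_RF_\tau=\sum_{k=1}^NQ(\tau_k)\ge\sum_{k=1}^NQ(b_k). \tag{12}$$

**Step 4.** *Replacing $b$ by $\mathbf e$.* Splitting $R$ into its $N$ intervals gives

$$\sum_{k=1}^NQ(b_k)=\sum_{r=0}^{N-1}\int_{-x}^z\ \sum_{k=1}^Nw(b_{k+r}-b_k+v)\,dv.$$

For $r=0$ the inner sum is $Nw(v)$. For $1\le r\le N-1$ we have $\ell\le b_{k+r}-b_k\le1-\ell$, so all the arguments lie in $[0,1]$. Their average over $k$ is $r/N+v$. By Jensen's inequality the inner sum is at least $Nw(r/N+v)$. Hence

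$$\sum_{k=1}^NQ(b_k)\ge N\int_{-x}^z\sum_{r=0}^{N-1}w\Big(\frac rN+v\Big)dv=\int_{R_{\mathbf e}(x,z)}F_{\mathbf e}. \tag{13}$$

Together, (12) and (13) prove (3).

Finally, let $w$ be strictly convex and $\ell>0$. Equality in (13) forces all gaps of $b$ to equal $1/N$. These gaps exceed $\ell$, so every $\pi_i$ vanishes and $\tau=b$ is evenly spaced. ■
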